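# Unconditional Bases are Optimal among All Schauder Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donoho showed that when an orthonormal basis is unconditional for a function class, no other orthonormal basis compresses the class at a better power rate. We extend the comparison to every Schauder basis, with no assumption of orthogonality, unconditionality, Riesz bounds or limited search depth. With $n$ terms from any Schauder basis, the worst-case error is at least a constant times the error of the unconditional basis with $(1+\eta)n$ terms. The constant depends only on $\eta$ and the basis constant. Inside each hyperrectangle, a single object witnesses the inequality for all $n$.

The result fails for $\eta=0$. It also fails, even for power rates, if Schauder bases are replaced by complete bounded biorthogonal systems. As an application, wavelets are optimal among all Schauder bases for functions composed of singularities.

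**Key Words.** Unconditional basis. Conditional basis. Best $n$-term approximation. Hyperrectangles. Reverse Hölder inequality. Random rounding.

## 1 Introduction

The main theorem of Donoho [5] explains the success of wavelets by a symmetry. If the coefficient sequences of a function class form a solid, orthosymmetric set, then no rotation of the coordinates improves their decay exponent.

Rotations produce only orthonormal bases. Hilbert space also has conditional bases, such as the weighted trigonometric systems of Babenko [1]. In such a basis, a short vector can be a sum of a few terms with very large coefficients. The energy of the coefficients then no longer measures the error, and arguments based on Parseval's relation or Riesz bounds do not apply. Could this cancellation be used to compress better?

We show that it cannot improve the rate, even by a logarithm. It can give an unbounded gain when the two bases are allowed exactly the same number of terms. That gain becomes bounded as soon as the unconditional basis is allowed any fixed percentage of extra terms.

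The proof has two main ideas. First, the number of basis vectors with a substantial projection on a given subspace is at most proportional to the dimension of the subspace. Second, a sparse expansion can be rounded to a short code, however large its coefficients are. A volume comparison then shows that there are too few codes to approximate a cube.

## 2 Compression in a General Basis

We use an orthonormal basis to identify our objects with vectors in real $\ell^2$, and call it the natural basis. A set $\Theta\subset\ell^2$ is *solid and orthosymmetric* if, with each $\tau$, it contains the hyperrectangle
$$\Theta(\tau)=\{\theta:|\theta_i|\le|\tau_i|\text{ for all }i\}.$$
The error of keeping the $n$ largest coordinates, and its worst case over a class, are
$$c_n(\theta)=\Big(\sum_{k>n}|\theta|_{(k)}^2\Big)^{1/2},\qquad c_n^*(\Theta)=\sup_{\theta\in\Theta}c_n(\theta).$$

The competitor is a *Schauder basis* $\Phi=(\varphi_j)$: each $\theta$ has a unique norm-convergent expansion $\sum_j\langle\theta,\varphi_j^*\rangle\varphi_j$. We normalize so that $\|\varphi_j\|=1$. Every Schauder basis has a finite constant $K\ge1$ such that
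$$\Big\|\sum_{j\in I}x_j\varphi_j\Big\|\le K\Big\|\sum_jx_j\varphi_j\Big\|\quad\text{for every interval }I\text{ of indices}.\tag{1}$$
In particular $\|\varphi_j^*\|\le K$. Through Section 6, the letters $c$ and $C$ denote positive constants depending only on $K$.

For any family $\Psi$ of vectors, let $\sigma_n(\theta,\Psi)$ be the distance from $\theta$ to the set of linear combinations of at most $n$ members of $\Psi$. Neither the indices nor the coefficients are restricted. Write $\sigma_n^*(\Theta,\Psi)$ for the supremum over $\Theta$. For bounded $\Theta$, the *critical exponent* is
$$p^*(\Theta,\Psi)=\inf\{p\in(0,2]:\sigma_n^*(\Theta,\Psi)=O(n^{1/2-1/p})\}.$$
For the natural basis we write $p^*(\Theta)$.

If $\Phi$ is orthonormal with coefficient map $U$, then $\sigma_n(\theta,\Phi)=c_n(U\theta)$. By [5, Lemma 1], $p^*(\Theta,\Phi)$ is then the weak-$\ell^p$ exponent $p^*(U\Theta)$. Donoho's theorem [5, Theorem 3] therefore reads: *if $\Theta$ is bounded, solid and orthosymmetric, then $p^*(\Theta,\Phi)\ge p^*(\Theta)$ for every orthonormal basis $\Phi$.*

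We also use the ideal risk
$$e(\delta,\theta,\Phi)=\inf_{n\ge0}\big(\sigma_n(\theta,\Phi)^2+4\delta^2n\big).$$
In white noise of level $2\delta$, this is the risk of projecting the data on the best finite subfamily of $\Phi$, chosen with knowledge of $\theta$. In the natural basis it equals the thresholding error $e(\delta,\theta)=\sum_i\min(\theta_i^2,4\delta^2)$ of [5]. A star again denotes the supremum over $\Theta$.

## 3 Main Result

**Theorem 1** *For every $\tau\in\ell^2$ there is a random element $\theta$ of $\Theta(\tau)$, whose law depends only on $\tau$, with the following property. For each Schauder basis $\Phi$ with constant $K$, with probability at least $1/2$,*
$$\sigma_n(\theta,\Phi)\ \ge\ c(K)\Big(1-\frac n{m+1}\Big)^7c_m(\tau)\qquad\text{for all }0\le n\le m.\tag{2}$$

**Corollary 2** *Let $\Theta$ be bounded, solid and orthosymmetric, and let $\Phi$ be any Schauder basis. For all $n\ge0$, $0<\eta\le1$ and $\delta>0$,*
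$$\sigma_n^*(\Theta,\Phi)\ge c\,\eta^7\,c^*_{\lfloor(1+\eta)n\rfloor}(\Theta),\qquad e^*(\delta,\Theta,\Phi)\ge c\,e^*(\delta,\Theta).\tag{3}$$
*In particular, $p^*(\Theta,\Phi)\ge p^*(\Theta)$.*

**Proof.** For each $\tau\in\Theta$, choose $\theta\in\Theta(\tau)\subset\Theta$ satisfying (2). If $m=\lfloor(1+\eta)n\rfloor$, then $1-n/(m+1)\ge\eta/2$. This gives the first inequality, and hence the statement about exponents. Taking $m=2n$ gives
$$\sigma_n(\theta,\Phi)^2+4\delta^2n\ge c\big(c_{2n}(\tau)^2+4\delta^2\cdot2n\big)\ge c\,e(\delta,\tau),$$
which proves the second. ∎

Donoho's theorem is the last assertion for orthonormal $\Phi$. We prove Theorem 1 in Sections 4–6, and show in Section 8 that two natural strengthenings are false.

## 4 Few Basis Vectors Lean on a Given Subspace

For a positive semidefinite operator $W$ of finite rank, write $\|W\|_r=(\operatorname{tr}W^r)^{1/r}$. From now on $r=1+36K^2$.

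**Lemma 3** *For every such $W$,*
$$\Big(\sum_j\langle W\varphi_j,\varphi_j\rangle^r\Big)^{1/r}\le2\|W\|_r.\tag{4}$$

**Proof.** Put $\kappa=K^2$, $\alpha=1/(36\kappa)$ and $p=1+\alpha$, so that $1/p+1/r=1$. Take $N=2^\nu$ and positive numbers $b_1,\dots,b_N$. Let $G$ be the Gram matrix of the vectors $\sqrt{b_j}\,\varphi_j$. We shall prove
$$\operatorname{tr}G^p\le2\sum_jb_j^p.\tag{5}$$
The operator $\sum_jb_j\varphi_j\otimes\varphi_j$ has the same nonzero eigenvalues as $G$. So (5) and Hölder's inequality for traces give
$$\sum_jb_j\langle W\varphi_j,\varphi_j\rangle\le2\|W\|_r\|b\|_p,$$
and (4) follows by duality.

Let $E_k$ keep the diagonal blocks of a matrix that correspond to dyadic intervals of length $2^k$, and set the other entries to zero. Define
$$A_k=E_kG,\qquad H_k=(E_kG^{-1})^{-1}.$$
By the Schur complement formula, the quadratic form of $H_k$ on a block is the minimum of $x^TGx$ over the coordinates outside that block. Hence (1) gives
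$$H_k\le A_k\le\kappa H_k,\qquad A_\nu=H_\nu=G.$$

Fix $k<\nu$. Write $A,H$ for the matrices at level $k$, and $A',H'$ for those at level $k+1$. Put
$$\Delta=A'-A,\qquad D=(H')^\alpha-H^\alpha,$$
$$\delta_A=\operatorname{tr}(A')^p-\operatorname{tr}A^p,\qquad\delta_H=\operatorname{tr}(H')^p-\operatorname{tr}H^p.$$
Note that $\operatorname{tr}(X\Delta)=0$ whenever $X$ is block diagonal at level $k$.

Consider conjugation by the diagonal sign matrix that alternates from one level-$k$ block to the next. It takes $A+\Delta$ to $A-\Delta$, so $-A\le\Delta\le A$. On matrices that are block diagonal at level $k+1$, the map $E_k$ is the average of this conjugation and the identity. Since $x^{-\alpha}$ is operator convex [2, Chapter V] and $E_k((H')^{-1})=H^{-1}$, we get $E_kD\ge0$.

For $X\ge0$, Young's inequality for traces gives
$$\operatorname{tr}\big(X(H')^\alpha\big)-\operatorname{tr}H^p\le\frac1p\big(\operatorname{tr}X^p-\operatorname{tr}H^p\big)+\frac\alpha p\,\delta_H.\tag{6}$$
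Taking $X=H$, and using $E_kD\ge0$, we obtain $0\le\operatorname{tr}(HD)\le\alpha\delta_H$. Therefore
$$\operatorname{tr}(AD)=\operatorname{tr}(A\,E_kD)\le\kappa\operatorname{tr}(H\,E_kD)\le\kappa\alpha\delta_H.\tag{7}$$

To bound $\operatorname{tr}(\Delta D)$ we shall take $X=H+t\Delta$ with $t=1/(8\kappa)$. The integral representation of $x^\alpha$ shows that, for $X>0$,
$$q(X):=\frac{d^2}{ds^2}\operatorname{tr}(X+s\Delta)^p\Big|_{s=0}=\frac{p\sin\pi\alpha}{\pi}\int_0^\infty\lambda^\alpha\operatorname{tr}\big[(\Delta(X+\lambda)^{-1})^2\big]\,d\lambda.$$
Thus $q$ is nonnegative, nonincreasing in the operator order, and homogeneous of degree $\alpha-1$. For $0\le s\le1$,
$$H+st\Delta\ge\frac A{2\kappa}\ge\frac{A+s\Delta}{4\kappa}>0,$$
so $q(H+st\Delta)\le4\kappa\,q(A+s\Delta)$. The first derivative of $\operatorname{tr}X^p$ in direction $\Delta$ vanishes at $H$ and at $A$. Taylor's formula with integral remainder now gives $\delta_A\ge0$ and
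$$\operatorname{tr}(H+t\Delta)^p-\operatorname{tr}H^p\le4\kappa t^2\delta_A.$$
For $X=H+t\Delta$, the left side of (6) is $\operatorname{tr}(HD)+t\operatorname{tr}(\Delta D)$. Hence
$$\operatorname{tr}(\Delta D)\le\tfrac12\delta_A+8\kappa\alpha\delta_H.$$
Adding (7), and using $9\kappa\alpha=1/4$,
$$\operatorname{tr}\big(A'(H')^\alpha\big)-\operatorname{tr}(AH^\alpha)\le\tfrac12\delta_A+\tfrac14\delta_H.$$

Sum over $k$, and put $Z=\operatorname{tr}G^p$ and $Z_0=\sum_jb_j^p$. The matrices $H_0\le A_0$ are diagonal, so $\operatorname{tr}(A_0H_0^\alpha)\le Z_0$. We obtain $Z-Z_0\le\frac12(Z-Z_0)+\frac14Z$, which is (5). ∎

## 5 Counting Sparse Approximants

We next bound the volume of the part of an affine subspace that has good sparse approximations. Listing the possible supports directly would cost a logarithm of the dimension per term. We avoid this by rounding coefficients with a random dead zone around zero. The zone is wide for basis vectors that have little to do with the subspace.

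**Lemma 4** *Let $\Psi=(\psi_1,\dots,\psi_N)$ be vectors of norm at most $1$ that satisfy (4) in place of the $\varphi_j$, and have biorthogonal vectors $\psi_j^*$ of norm at most $K$. Let $L:\mathbf R^l\to\ell^2$ be an injective linear contraction with $\|L^T\psi_j^*\|\le a$ for all $j$. For $b\in\ell^2$ and $M\ge1$, set*
$$\Omega=\{z\in\mathbf R^l:\ \|z\|\le M\sqrt l,\ \ \sigma_l(b+Lz,\Psi)<\sqrt l\}.$$
*Then*
$$\operatorname{vol}_l(L\Omega)\le\big(C(1+aM)\log(2M)\big)^l.$$

**Proof.** *Step 1: triangular coordinates.* Put $Q=(I+M^2LL^T)^{-1/2}$, so that $\|Q\|\le1$ and $\|QL\|\le1/M$. Apply Gram–Schmidt to the $Q\psi_j$, obtaining orthonormal vectors $u_j$. The matrix $T_{ij}=\langle Q\psi_j,u_i\rangle$ is upper triangular, with diagonal entries $\lambda_j\in(0,1]$. The vectors $Q^{-1}\psi_j^*$ are biorthogonal to the $Q\psi_j$, so
$$\lambda_j\ge\|Q^{-1}\psi_j^*\|^{-1}\ge(K+aM)^{-1}.\tag{8}$$

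Let $\lambda_j^0$ be the Gram–Schmidt lengths of the $\psi_j$ themselves. Then $\lambda_j^0\ge1/K$ and $\lambda_j\le\lambda_j^0$. The product $\prod_j\lambda_j/\lambda_j^0$ is the factor by which $Q$ changes volume on the span of $\Psi$. It is at least $(2M)^{-l}$, because $Q\ge(2M)^{-1}I$ and $I-Q$ has rank $l$.

Call $j$ *exceptional* if $\lambda_j<1/(2K)$. It follows that there are at most $l\Lambda$ exceptional indices, where $\Lambda=\log_2(2M)\ge1$.

*Step 2: weights.* For a nonnegative vector $w$, define
$$(Sw)_j=\sum_iT_{ij}^2w_i=\langle QWQ\psi_j,\psi_j\rangle,\qquad W=\sum_iw_i\,u_i\otimes u_i.$$
By (4), $\|Sw\|_r\le2\|w\|_r$. Let $P$ be the orthogonal projection on the range of $L$. By (4) again, we can choose strictly positive numbers $v_j^0\ge\|P\psi_j\|^2$ with $\|v^0\|_r\le3l^{1/r}$. The vector $v=\sum_{m\ge0}4^{-m}S^mv^0$ satisfies
$$v\ge v^0,\qquad Sv\le4v,\qquad\|v\|_r\le6l^{1/r}.$$
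Put $s_j=\max(0,\log(1/v_j))$. Then
$$\sum_je^{-rs_j}\le6^rl.\tag{9}$$

For $\gamma\in(0,1)$, let $w_j=e^{-\gamma s_j}=\min(v_j,1)^\gamma$. The function $\min(x,1)^\gamma$ is concave, nondecreasing and zero at zero, and $\sum_iT_{ij}^2\le1$. Jensen's inequality therefore gives the first of the two bounds
$$(Sw)_j\le4w_j,\qquad\|P\psi_j\|^2\le w_j.\tag{10}$$
The second holds because $w_j\ge\min(v_j,1)$.

*Step 3: codes.* Put $g_j=1+\lfloor6K\sqrt{rs_j}\rfloor$. A *code* is a vector $\xi\in\mathbf Z^N$ such that, for each $j$, either $\xi_j=0$ or $|\xi_j|\ge g_j$. Let $\#\xi$ be its number of nonzero entries. Define
$$h_\gamma(\xi)=\sum_j\xi_jw_j^{-1/2}\psi_j-b,\qquad\mathcal E_\gamma(\xi)=\sum_iw_i\langle Qh_\gamma(\xi),u_i\rangle^2.$$
With $\rho=1/(4(K+aM)\Lambda)$, we claim that for each $\gamma$,
$$\sum_{\text{codes }\xi}\rho^{\#\xi}e^{-\mathcal E_\gamma(\xi)}\le e^{Cl}.\tag{11}$$

By triangularity, the $j$th term of $\mathcal E_\gamma$ is $(\lambda_j\xi_j+\beta_j)^2$, where $\beta_j$ depends on $\xi$ only through $\xi_{j+1},\dots,\xi_N$. Summing first over $\xi_1$, then over $\xi_2$, and so on, bounds the left side of (11) by $\prod_j\sup_\beta F_j(\beta)$, where
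$$F_j(\beta)=e^{-\beta^2}+\rho\sum_{|m|\ge g_j}e^{-(\lambda_jm+\beta)^2}.$$
By (8),
$$\rho\sum_{m\in\mathbf Z}e^{-(\lambda_jm+\beta)^2/2}\le\rho\,(1+\sqrt{2\pi}/\lambda_j)\le1/\Lambda.\tag{12}$$
So $F_j\le1+1/\Lambda$ always, and the exceptional indices contribute at most $e^l$ to the product.

If $j$ is not exceptional, then $\lambda_jg_j\ge2\sqrt{2rs_j}$. Hence either $\beta^2\ge2rs_j$, or $(\lambda_jm+\beta)^2\ge2rs_j$ for all $|m|\ge g_j$. In both cases (12) gives $F_j(\beta)\le1+e^{-rs_j}$. Now (11) follows from (9).

*Step 4: rounding.* Fix $z\in\Omega$. Choose $x$ with at most $l$ nonzero entries such that
$$\sum_jx_j\psi_j-b=Lz+e,\qquad\|e\|<\sqrt l.$$
Take $\gamma$ uniform on $(0,1)$. Given $\gamma$, round each $y_j=x_je^{-\gamma s_j/2}$ to one of the two adjacent values allowed for $\xi_j$. Do this independently and without bias, leaving allowed values unchanged. Then $\#\xi\le l$, and
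$$\operatorname{Var}(\xi_j\mid\gamma)\le1+g_j|y_j|\,1_{\{|y_j|<g_j\}}.$$
Since $|y_j|$ decays exponentially in $\gamma$ at rate $s_j/2$,
$$\int_0^1|y_j|\,1_{\{|y_j|<g_j\}}\,d\gamma\le g_j\min(1,2/s_j),$$
whatever the size of $x_j$. Also $g_j^2\le2+72K^2rs_j$. Only the nonzero $x_j$ contribute variance, so $V=\sum_j\operatorname{Var}(\xi_j\mid\gamma)$ satisfies $\mathbf EV\le Cl$.

Write $h_\gamma(\xi)=Lz+e+\zeta$, where $\zeta=\sum_j(\xi_j-y_j)w_j^{-1/2}\psi_j$. Independence and (10) give
$$\mathbf E\Big[\sum_iw_i\langle Q\zeta,u_i\rangle^2\,\Big|\,\gamma\Big]\le4V,\qquad\mathbf E\big[\|P\zeta\|^2\mid\gamma\big]\le V.$$
Since $\|Q(Lz+e)\|\le2\sqrt l$ and $w_i\le1$, it follows that
$$\mathbf E\big[\mathcal E_\gamma(\xi)+\|Lz-Ph_\gamma(\xi)\|^2\big]\le10l+10\,\mathbf EV\le Cl.$$
Apply Jensen's inequality to the exponential, and bound the expectation over the rounding by a sum over codes with $\#\xi\le l$. For every $z\in\Omega$ we obtain
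$$e^{-Cl}\le\rho^{-l}\int_0^1\sum_{\text{codes }\xi}\rho^{\#\xi}e^{-\mathcal E_\gamma(\xi)}e^{-\|Lz-Ph_\gamma(\xi)\|^2}\,d\gamma.$$
Only the last factor depends on $z$, and its integral over the range of $L$ is $\pi^{l/2}$. Integrating over $L\Omega$ and using (11) gives $\operatorname{vol}_l(L\Omega)\le(C/\rho)^l$. ∎

## 6 Incompressibility of Cubes and Hyperrectangles

**Lemma 5** *Let $J:\mathbf R^d\to\ell^2$ be a linear isometry, let $b\in\ell^2$, and let $u$ be uniform on $[-1,1]^d$. For $1\le k\le d$,*
$$\mathbf P\big\{\sigma_{d-k}(b+Ju,\Phi)<c\,(k/d)^7\sqrt d\big\}\le2\cdot32^{-k}(k/d)^{5/4}.$$

**Proof.** We first record a fact about the cube. Suppose that every section of a Borel set $B\subset[-1,1]^d$ parallel to an $l$-dimensional subspace $F$ has volume at most $v$. Then
$$\mathbf P\{u\in B\}\le v\,(d/l)^{l/2}.\tag{13}$$
Indeed, the projection of the cube on $F^\perp$ has volume $2^{d-l}$ times the sum of the absolute maximal minors of a matrix with orthonormal rows. By Cauchy–Binet and Cauchy–Schwarz, that sum is at most $\binom dl^{1/2}\le(ed/l)^{l/2}$. Fubini's theorem gives (13).

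Let $0<\epsilon\le1$, $a=\sqrt\epsilon$ and $s=\lceil k/2\rceil$. We bound the probability that $b+Ju$ has a $(d-k)$-term approximant with error less than $\epsilon\sqrt d$. By monotone convergence, it suffices to do this for approximants from $\varphi_1,\dots,\varphi_N$, uniformly in $N$.

Put $y_j=J^T\varphi_j^*$. For $R\subset\{1,\dots,N\}$, let $V(R)$ be the $|R|$-dimensional volume spanned by $(y_j)_{j\in R}$, with $V(\emptyset)=1$. Choose $R$ to maximize $a^{-|R|}V(R)$. Then $V(R)>0$, so $|R|\le d$. Maximality and the inequality $V(R)\le V(S)V(R\setminus S)$ give
$$V(S)\ge a^{|S|}\quad(S\subset R),\qquad\operatorname{dist}\big(y_j,\operatorname{span}(y_i)_{i\in R}\big)\le a\quad(j\notin R).\tag{14}$$

*Approximants that omit at least $s$ indices of $R$.* Fix an omitted set $S\subset R$ of size $s$. The vector
$$\big(\langle b,\varphi_j^*\rangle+\langle u,y_j\rangle\big)_{j\in S}$$
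consists of coefficients of the error. It therefore lies in the image of the ball of radius $\epsilon\sqrt d$ under the functionals $(\varphi_j^*)_{j\in S}$. By Hadamard's inequality, that image has volume at most $(5K\epsilon\sqrt{d/s})^s$.

On $\operatorname{span}(y_j)_{j\in S}$, the map $u\mapsto(\langle u,y_j\rangle)_{j\in S}$ has Jacobian $V(S)\ge a^s$. Apply (13), and sum over the at most $(ed/s)^s$ choices of $S$. The probability of this case is at most
$$\big(C(d/s)^2\sqrt\epsilon\big)^s.\tag{15}$$

*Approximants that omit fewer than $s$ indices of $R$.* Put $l=d-|R|$. The number of terms outside $R$ is at most
$$(d-k)-|R|+(s-1)\le l-s.$$
So this case can occur only if $l\ge s$.

Let $F\subset\mathbf R^d$ be the orthogonal complement of $(y_j)_{j\in R}$; it has dimension $l$. Let $\Pi$ be the orthogonal projection on the orthogonal complement of $(\varphi_j)_{j\in R}$. Set
$$L=\Pi J|_F,\qquad\psi_j=\Pi\varphi_j,\qquad\psi_j^*=\varphi_j^*\qquad(j\le N,\ j\notin R).$$
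For these $j$ we have $\Pi\varphi_j^*=\varphi_j^*$. So the two families are biorthogonal, and (14) gives $\|L^T\psi_j^*\|\le a$. Lemma 3, applied to $\Pi W\Pi$, shows that the $\psi_j$ satisfy (4).

The projection $P_R=\sum_{j\in R}\langle\cdot,\varphi_j^*\rangle\varphi_j$ annihilates $JF$ and fixes the kernel of $\Pi$. Hence $(I-P_R)L=J|_F$, and in particular $L$ is injective. The trace norm of $P_R$ is at most $Kd$. By the arithmetic–geometric mean inequality, $I-P_R$ multiplies $l$-dimensional volumes by at most $(1+Kd/l)^l$. Thus, for Borel sets $B\subset F$,
$$\operatorname{vol}_l(B)\le(1+Kd/l)^l\operatorname{vol}_l(LB).\tag{16}$$

Write $u=u_0+z$ with $u_0\in F^\perp$ and $z\in F$. In the present case,
$$\|z\|\le\sqrt d,\qquad\sigma_l\big(\Pi(b+Ju_0)+Lz,\Psi\big)<\epsilon\sqrt d.$$
For fixed $u_0$, divide all lengths by $\epsilon\sqrt{d/l}$ and apply Lemma 4 with $M=1/\epsilon$. The image under $L$ of the set of such $z$ has volume at most $(C\sqrt{d/l}\,\sqrt\epsilon\log(2/\epsilon))^l$. By (16) and (13), the probability of this case is at most
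$$\big(C(d/l)^2\sqrt\epsilon\log(2/\epsilon)\big)^l.\tag{17}$$

Finally take $\epsilon=c(k/d)^7$. We have $l\ge s\ge\max(1,k/2)$, and $7/2-2>5/4$. For small enough $c$, the bases of the powers (15) and (17) are therefore at most $2^{-10}(k/d)^{5/4}$. Each power is then at most $32^{-k}(k/d)^{5/4}$. ∎

To prove the theorem, we fit independent cubes of all relevant dimensions into one hyperrectangle.

**Proof of Theorem 1.** Assume $\tau\ne0$. Take absolute values, discard the zero entries and relabel, so that $\tau_1\ge\tau_2\ge\dots>0$. Put $M_i=\sum_{j\ge i}\tau_j^2$, so that $c_m(\tau)^2=M_{m+1}$.

Call $\mu\in\{4^\nu:\nu\in\mathbf Z\}$ a *level* if some $M_i$ lies in $(\mu,4\mu]$. Let $d=d(\mu)$ be the last such $i$. Then $M_{d+1}\le\mu<M_d$, and $d(\mu)$ strictly increases as the level decreases. Put $t=t(\mu)=\sqrt{\mu/(8d)}$. We attach orthonormal vectors $f_{\mu,1},\dots,f_{\mu,d}$ to each level.

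If $\tau_d\ge t$, take the first $d$ coordinate vectors. A level of this kind that uses coordinate $i$ has $t(\mu)\le\tau_i$. Since $t(\mu)$ at least halves from each level to the next smaller one, the sum of these $t(\mu)$ is at most $2\tau_i$.

If $\tau_d<t$, start at index $d$ and form $d$ consecutive blocks, closing each block as soon as its sum of $\tau_i^2$ reaches $t^2$. Each block has sum less than $2t^2$. Together they use less than $\mu/4<M_d$, so the construction can be completed. Let the $f_{\mu,j}$ be the normalized restrictions of $\tau$ to the blocks. The coordinates of $tf_{\mu,j}$ are bounded by those of $\tau$. Every index $i$ that is used satisfies $3\mu/4<M_i<9\mu/8$, so no coordinate is used by two levels of this second kind.

Let the $u_{\mu,j}$ be independent and uniform on $[-1,1]$, and set
$$\theta=\frac13\sum_\mu t(\mu)\sum_{j\le d(\mu)}u_{\mu,j}f_{\mu,j}.$$
The series converges in norm, and the preceding bounds show that $\theta\in\Theta(\tau)$.

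For each level, condition on all the others and apply Lemma 5 to $3\theta/t(\mu)$. The dimensions $d(\mu)$ are distinct, so the total probability of the exceptional events is at most
$$2\sum_{d\ge1}d^{-5/4}\sum_{k\ge1}k^{5/4}32^{-k}<\tfrac12.$$
Outside these events,
$$\sigma_n(\theta,\Phi)\ge c\,\big(1-n/d(\mu)\big)^7\sqrt\mu\qquad\text{for every level }\mu\text{ and every }n<d(\mu).$$
Given $n\le m$ with $c_m(\tau)>0$, take the level with $\mu<M_{m+1}\le4\mu$. Then $d(\mu)\ge m+1$ and $\sqrt\mu\ge c_m(\tau)/2$. This gives (2). ∎

## 7 Application: Mallat's Heuristic

Mallat's Heuristic, as formalized in [5, Section 7], concerns the class $\Sigma^\alpha$ of wavelet coefficient sequences of superpositions of singularities of degree $\alpha>-1/2$, on the interval or the circle. By [5, (15)], this class lies between two Besov bodies:
$$\Theta^{1+\alpha}_{1,1}(C_1)\subset\Sigma^\alpha\subset\Theta^{1+\alpha}_{1,\infty}(C_2).$$
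The Haar coefficients of the unit ball of $BV[0,1]$ satisfy the same inclusions with $\alpha=0$ [5, (3)]. For the outer body, $c_n^*=O(n^{-1-\alpha})$ by [5, Lemmas 1 and 2].

**Corollary 6** *For every Schauder basis $\Phi$,*
$$\sigma_n^*(\Sigma^\alpha,\Phi)\ge c\,n^{-1-\alpha}\qquad(n\ge1),$$
*with $c>0$ depending only on the class and on $K$. The same holds for the unit ball of $BV[0,1]$, with $\alpha=0$.*

**Proof.** The inner body is solid and orthosymmetric. At resolution level $j$ it contains a cube of dimension $2^j$ whose side is a fixed multiple of $2^{-j(3/2+\alpha)}$. Take the first available level with $2^j\ge4n$, and apply (3) with $\eta=1$. ∎

So no Schauder basis improves on wavelets for these classes by more than a constant factor.

## 8 When Other Systems Offer an Advantage

First, the extra terms in (3) are needed. We use a conditional basis of the type constructed by Olevskii [14].

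**Proposition 7** *There are a Schauder basis $\Phi$ and a compact, solid, orthosymmetric set $\Theta$ with*
$$\liminf_{n\to\infty}\sigma_n^*(\Theta,\Phi)/c_n^*(\Theta)=0.$$
*Moreover, the exponent $7$ in (2) cannot be replaced by any number less than $1$.*

**Proof.** Let $q\ge2$ be a power of $2$, and let $N=q^6$. Let $(h_i)$ be the orthonormal Haar basis of $\mathbf R^N$, including the constant vector, and let $n_i$ be the size of the support of $h_i$. Give $\mathbf R^N$ the Hilbert norm
$$\|x\|_*^2=\sum_in_i^{-1/2}\langle x,h_i\rangle^2\le\|x\|^2.$$
The vectors $e_i=n_i^{1/4}h_i$ are orthonormal for this norm, and serve as the natural basis. The competitor consists of the standard unit vectors of $\mathbf R^N$, normalized.

Consider the restriction to an initial segment of coordinates. It fixes or annihilates each $h_i$ whose support it does not split. The remaining $h_i$ span an invariant subspace and have nested supports, at most two of each dyadic size. On that subspace, the matrix entries of the restriction in the basis $(e_i)$ are bounded by
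$$\big(\min(n_i,n_{i'})/\max(n_i,n_{i'})\big)^{1/4}.$$
Schur's test gives (1) with an absolute constant.

Let $x=\sum_i\theta_ie_i$ with all $|\theta_i|\le1$. Then $|x_j|\le1+\sum_{\nu\ge1}2^{-\nu/4}<7$. By pigeonholing, there are a set $S$ of $k=N/q$ indices and a number $v\in[-7,7]$ such that $|x_j-v|\le7/q$ on $S$. Let $y$ equal $x$ on $S$ and $v$ elsewhere. Then $x-y$ has at most $n=N-k$ nonzero entries. Splitting off the constant vector with entries $v$ gives
$$\|y\|_*\le7N^{1/4}+7\sqrt k/q=14\sqrt k/q.$$
For this cube $c_n^*=\sqrt k$, so $\sigma_n^*\le14c_n^*/q$. With $m=N-k/2$ we also have
$$\sigma_n^*\le20\,c_m^*/q,\qquad1-n/(m+1)\ge1/(2q).$$

Take the orthogonal sum of these bases over $q=2,4,8,\dots$. Let $\Theta$ be the union of the cubes, scaled so that the radius of each is less than the half-side of every earlier one. At $n=N-k$, the earlier cubes are represented exactly, and the later ones are smaller than the error bound above. The estimates therefore persist for $\Theta$. Letting $q\to\infty$ proves both assertions. ∎

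Second, condition (1) cannot be weakened to boundedness of the coefficient functionals.

**Proposition 8** *Let $0<\alpha<1/2$ and $\eta>0$. There are a hyperrectangle $\Theta$ with $c_n^*(\Theta)\asymp n^{-\alpha}$, and a complete system $\Psi$ of unit vectors with a complete biorthogonal system satisfying $\|\psi_j^*\|\le1+\eta$, such that*
$$p^*(\Theta,\Psi)\le1<p^*(\Theta).$$

**Proof.** For $k\ge1$, put $D_k=2^{2^k}$, $M_k=D_k^k$ and $N_k=D_k^{k+1}$. Split $\ell^2$ into coordinate subspaces $X_k$ and $Y_k$ of dimensions $2^k$ and $N_k$. Let $\Theta$ have half-sides $2^{-k(\alpha+1/2)}$ on $X_k$ and zero on $Y_k$. Then $c_n^*(\Theta)\asymp n^{-\alpha}$, so $p^*(\Theta)=1/(\alpha+1/2)>1$.

List the $D_k$ normalized sign vectors of $X_k$, each $M_k$ times, as $v_1,\dots,v_{N_k}$. Let $f_1,\dots,f_{N_k}$ be the coordinate vectors of $Y_k$. Take the vectors $\eta v_j+f_j$, together with an orthonormal basis of their orthogonal complement in $X_k\oplus Y_k$. Each of these vectors has norm at most $1+\eta$ and distance at least $1$ from the span of the others. Normalizing, and taking the union over $k$, gives $\Psi$.

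For $\theta\in\Theta$, let $\theta^{(k)}$ be its component in $X_k$. The vector $2^{\alpha k}\theta^{(k)}$ lies in the convex hull of the $v_j$. By independent sampling, it is within $t^{-1/2}$ of an average of $t$ of them. If $t\le M_k$, their indices can be taken distinct. Replacing each $v_j$ by $v_j+f_j/\eta$ then adds an error of $t^{-1/2}/\eta$. Hence, for all $t\ge1$,
$$\sigma_t(\theta^{(k)},\Psi)\le(1+1/\eta)\,2^{-\alpha k}\min(t,M_k)^{-1/2}.$$
The error is zero for $t\ge2N_k$. For smaller $t$ we have $\min(t,M_k)\ge(t/2)^{k/(k+1)}$. So for every $s<1/2$ the error is $O(2^{-\alpha k}t^{-s})$, uniformly in $k$ and $\theta$.

Spend $t$ terms on each of the first $\lceil\alpha^{-1}\log_2t\rceil$ components. This gives error $O(t^{-s})$ with $O(t\log t)$ terms. Since $s<1/2$ is arbitrary, $p^*(\Theta,\Psi)\le1$. ∎

## 9 Discussion

### 9.1 What Remains Open

The best exponent in (2) lies between $1$ and $7$; we have not determined it. We have not tried to optimize the dependence on $K$. The proof uses Hilbert space geometry throughout, and does not treat errors measured in $L^p$ for $p\ne2$.

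### 9.2 Relation to Other Work

Kashin [12] proved that an orthonormal system needs a number of terms proportional to $d$ to approximate a $d$-dimensional cube well. Lemma 5 is a counterpart for Schauder bases. Reducing to hyperrectangles and randomizing inside them is the strategy of Donoho [5].

The closest extension of Donoho's theorem is that of DeVore, Petrova and Temlyakov [8], who compare rates in $L^p$ when the competing basis is unconditional. In Hilbert space, a normalized unconditional basis is a Riesz basis. Dahlke, Novak and Sickel [4] prove lower bounds for Riesz bases and for suitably stable frames. Elbrächter and Petersen [9] work with dictionaries that satisfy a lower Riesz bound.

Entropy arguments [6, 7] apply to general dictionaries. They determine exponents, and they require a bound on the number of bits or on the depth of the search. Litvak and Tikhomirov [13] prove a constant-factor comparison for Gaussian vectors, with orthonormal competitors. We know of no earlier constant-factor comparison against all Schauder bases.

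Several of our tools have classical sources.

- For $W$ of rank one, Lemma 3 is a form of the estimates of Gurarii and Gurarii [10] and James [11].
- Inequality (5) is a tracial analogue of the reverse Hölder inequality for Muckenhoupt weights [3]. Its hypothesis $A_k\le\kappa H_k$ has the form of the matrix $A_2$ condition [17].
- The series defining $v$ in Lemma 4 is Rubio de Francia's iteration [16].
- Unbiased rounding, and the sampling in Proposition 8, are forms of Maurey's method [15].
- Maximal-volume selection, Gaussian sums over triangular lattices, and grouping coordinates into blocks of comparable mass are standard devices. For the last, compare [13, Lemma 2.3].

The ingredients we believe to be new are the dimension-free inequality (4) and the random dead zone in Lemma 4.
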